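# Optimal Rates for Bandit Control with Reactive Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

Bandit linear quadratic control admits $\tilde O(\sqrt T)$ regret when the costs are fixed in advance. We study costs that react to the controller's actions after a lag. We determine the minimax regret, up to logarithmic factors, for every known stable system, every lag, and every linear family of output weights containing the identity. It is always $\tilde\Theta(T^\gamma)$ with $\gamma$ rational, and every rational in $[1/2,1]$ occurs. For unrestricted weights exactly four exponents occur: $1/2$, $2/3$, $7/9$ and $1$. These results follow from one formula, which measures how steep a cost can be while remaining nearly invisible to the experiments that the controller can run in secret.

## 1 Introduction

Linear quadratic control concerns the system and costs
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t+e_t,\qquad c_t(y,u)=y^\top Q_ty+u^\top R_tu .$$
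In the nonstochastic version (Agarwal et al., 2019), an adversary chooses the costs and perturbations, and the controller competes with the best linear policy in hindsight. Under bandit feedback the controller sees $y_t$ and the number $c_t(y_t,u_t)$, but never the weights $Q_t,R_t$.

Sun, Newman and Hazan (2023) obtained $\tilde O(\sqrt T)$ regret for this problem under semi-adversarial noise. Their control theorems assume oblivious costs. Their optimization subroutine tolerates more: its losses may depend on everything except the last $H$ steps of exploration, where $H=\mathrm{poly}(\log T)$ is the memory length. They remark that this condition (their Assumption 3.3) is minimal for abstract losses with memory.

Control losses have more structure. The dynamics determine where the output can be moved before the adversary notices. The form of the cost may then determine its slope in other directions. This suggests the following question.

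> **What is the optimal regret of bandit LQ control when the costs react to the controls after $\ell$ steps?**

We answer it for known stable systems, also allowing $Q_t$ to be confined to a known linear family, such as the diagonal matrices.

- **A formula.** The minimax regret is $\tilde\Theta(T\Gamma_T^2)$, where $\Gamma_T$ is an explicit function of the weight family and two subspaces of the output space (Theorem 3.4).
- **All possible exponents.** The exponent is always rational, and every rational in $[1/2,1]$ occurs (Theorem 4.2).
- **Unrestricted weights.** Exactly four exponents occur (Theorem 4.1). Take a controllable single-input system with $C=I$ in dimension $m\ge3$. Its regret is linear for $\ell\le m-2$, is $\tilde\Theta(T^{7/9})$ for $\ell=m-1$, and is $\tilde\Theta(\sqrt T)$ for $\ell\ge m$.
- **Diagonal weights.** For almost every such system, the lag needed for sublinear regret falls to about $\sqrt{2m}$ (Corollary 4.3).

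**Table 1.** Regret for known systems.

| Result | Costs | Perturbations | Feedback | Regret |
|---|---|---|---|---|
| Simchowitz (2020) | adaptive | adversarial | full | $\tilde O(1)$ |
| Gradu et al. (2020) | oblivious | adversarial | bandit | $\tilde O(T^{3/4})$ |
| Cassel and Koren (2020) | oblivious | stochastic | bandit | $\tilde O(\sqrt T)$ |
| Sun et al. (2023) | oblivious | semi-adversarial | bandit | $\tilde O(\sqrt T)$ |
| Suggala et al. (2024); Sun and Lu (2024) | oblivious | adversarial | bandit | $\tilde O(\sqrt T)$ |
| **Theorem 3.4** | **any lag** | **adversarial** | **bandit** | $\tilde\Theta(T\Gamma_T^2)$ |

### 1.1 Related work

**Bandit control.** Suggala et al. (2024) removed the semi-adversarial assumption of Sun et al. (2023), and Sun and Lu (2024) extended the rate to smooth strongly convex costs. Both control results assume an oblivious adversary. Suggala et al. also prove a $\tilde\Omega(T^{2/3})$ bound for abstract quadratic losses with memory, against an adversary that reacts after the memory has expired. That bound concerns losses outside the control setting. With full feedback and known dynamics, the polylogarithmic bound of Simchowitz (2020) already holds against adaptive adversaries.

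**Classification of rates.** Linear partial monitoring with finitely many actions has four regret regimes (Kirschner et al., 2020). Lattimore (2022) constructed partial monitoring games with infinitely many outcomes that realize a continuum of exponents. Here infinitely many exponents arise from strongly convex quadratic costs, with the incurred cost observed exactly.

**Techniques.** We use the following existing ideas.

- The update is the Semi-ONS method of Simchowitz (2020).
- Rare probing comes from label-efficient prediction (Cesa-Bianchi et al., 2005), and the estimator for the control gradient from Flaxman et al. (2005).
- The estimator for the output gradient uses the duality between linear estimation and moduli of continuity (Donoho, 1994).
- We handle the random comparator with auxiliary iterates, as in Nemirovski et al. (2009).
- The $\sqrt T$ lower bound adapts the local two-point arguments of Shamir (2013) and Simchowitz and Foster (2020).

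### 1.2 Notations and organization

**Notation.** We write $|\cdot|$ for the Euclidean norm and $\Pi_S$ for orthogonal projection onto $S$. The expression $x\sim S$ means that $x$ is uniform on $S$. For symmetric $D$, let
$$D[y]=y^\top Dy/|y|^2,\qquad D[0]=0 .$$
Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on the system, the lag, the weight family and the parameters $\sigma,\beta,R$ below. They never depend on $T$ or $H$. Tildes hide powers of $\log T$, and statements with tildes assume $1\le H\le\mathrm{poly}(\log T)$.

**Organization.** Section 2 gives the setting, Section 3 the formula and the controller, and Section 4 the exponents. The main proofs are in Appendices A–C.

## 2 The Bandit LQ Problem with Reactive Costs

Let $x_1=0$, $y_t\in\mathbb R^{d_y}$ and $u_t\in\mathbb R^{d_u}$. In round $t$ the controller observes $y_t$, plays $u_t$, and observes $c_t(z_t)$, where $z_t=(y_t,u_t)$. With $G^{[i]}=CA^{i-1}B$,
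$$y_t=y_t^{\rm nat}+f_t,\qquad f_t=\sum_{i=1}^{t-1}G^{[i]}u_{t-i}.$$
Here $y_t^{\rm nat}$ is the output under zero control, which the controller can compute.

### 2.1 Assumptions

**Assumption 2.1 (System).** The system is known, $\rho(A)<1$, and $G\neq0$. Put $R_G=\sum_i\|G^{[i]}\|_{\rm op}$.

**Assumption 2.2 (Perturbations).** The perturbations are arbitrary subject to $|y_t^{\rm nat}|\le1$. Every such sequence is realized by $w_t=0$ and $e_t=y_t^{\rm nat}$.

**Assumption 2.3 (Costs).** For known $0<\sigma<\beta$, we have $\sigma I\preceq Q_t,R_t\preceq\beta I$. Moreover $Q_t\in\mathcal Q$, a known linear space of symmetric matrices containing $I$.

**Assumption 2.4 (Lag $\ell\ge0$).** The adversary draws a seed independently of the controller's coins. The perturbations are functions of the seed. The pair $(Q_t,R_t)$ is a function of the seed and $u_1,\dots,u_{t-\ell-1}$.

Lag $0$ is the usual adaptive choice of costs. Assumption 3.3 of Sun et al. corresponds to lag $H-1$.

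### 2.2 Disturbance response controllers

A disturbance response controller (Simchowitz et al., 2020) plays $u_t^M=\sum_{j<H}M^{[j]}y^{\rm nat}_{t-j}$, where $y_t^{\rm nat}=0$ for $t\le0$. Let $\mathcal M=\{M:\sum_j\|M^{[j]}\|_{\rm op}\le R\}$, with $R>0$. Viewing $M$ as a vector, write
$$u_t^M=Y_tM,\qquad z_t^M=(y_t^{\rm nat},0)+\Phi_tM,\qquad \Phi_tM=\Big(\sum_iG^{[i]}Y_{t-i}M,\;Y_tM\Big).$$
The regret is
$$\mathrm{Regret}_T=\sum_{t=1}^Tc_t(z_t)-\min_{M\in\mathcal M}\sum_{t=1}^Tc_t(z_t^M).$$
As in Sun et al., the comparator has its own trajectory and is charged the realized costs. Let $\mathfrak R_T$ be the infimum over controllers of the supremum over adversaries of $\mathbb E\,\mathrm{Regret}_T$. The minimum over $M$ is inside the expectation.

### 2.3 Approach and technical challenges

Define the *reachable*, *hidden* and *exposed* subspaces
$$V=\sum_{i\ge1}\operatorname{range}G^{[i]},\qquad U=\sum_{i=1}^{\ell}\operatorname{range}G^{[i]},\qquad W=V\cap U^\perp ,$$
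and put $k=\dim U$ and $r=\dim W$.

When it chooses $c_t$, the adversary knows the plane $y_t+U$. The controller can therefore sample the cost fairly only along this plane, although it needs the slope along all of $V$. In addition, an exposed displacement of size $\lambda$ costs order $\lambda$ rather than $\lambda^2$, because the adversary can tilt the cost against it.

The following informal calculation explains the exponent $7/9$. Suppose $U$ is a hyperplane and $\alpha$ is the normal coordinate of $y$. Euler's identity $\langle\nabla c(z),z\rangle=2c(z)$ recovers the normal derivative from tangential data, after division by $\alpha$.

A regret budget of $\varepsilon^2$ per round pays for probing with probability $\varepsilon^2$, and for spreading $\alpha$ over an interval of length $\varepsilon^2$. It also permits gradient bias $\varepsilon$, so rounds with $|\alpha|<\varepsilon^3$ may be discarded. The estimator then has second moment $\varepsilon^{-7}$, and the balance $\varepsilon^{-7}=\varepsilon^2T$ gives regret $T^{7/9}$.

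## 3 A Formula for the Minimax Regret

### 3.1 The modulus

Let $\mathbb B$ be the unit ball of $U$. Let $\mathbb K$ be the cube $[-1,1]^r$ in a fixed orthonormal basis of $W$. In dimension zero these sets are $\{0\}$.

**Definition 3.1.** For $a\in U^\perp$ and $D\in\mathcal Q$, let
$$\mathsf{slope}_a(D)=\max_{b\in\mathbb B}|\Pi_VD(a+b)|,\qquad \mathsf{info}_a(D)=\mathbb E_{b\sim\mathbb B}\,D[a+b]^2 .$$
For $n>0$ and $0<\lambda\le1$, define
$$\Psi(a,n)=\max_{D\in\mathcal Q,\ \|D\|_F\le1}\big\{\mathsf{slope}_a(D)-n\,\mathsf{info}_a(D)\big\},$$
$$\bar\Psi(\lambda,n)=\sup_{a_0\in U^\perp,\ |a_0|\le1}\ \mathbb E_{\tau\sim\mathbb K}\,\Psi(a_0+\lambda\tau,n),$$
$$\Gamma_T=\inf_{0<\varepsilon\le1}\big\{\varepsilon+\bar\Psi(\varepsilon^2,\varepsilon^3T)\big\}.$$

Thus $\Psi(a,n)$ is large when some change of weights is steep along $V$ but almost zero on the plane $a+U$. Below, $a$ always satisfies $|a|\le1+\sqrt r$.

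**Lemma 3.2.**

(a) The polynomial $b\mapsto(a+b)^\top D(a+b)$ on $U$ has coefficients $O(\sqrt{\mathsf{info}_a(D)})$. In particular, $|\Pi_UD(a+b)|\lesssim\sqrt{\mathsf{info}_a(D)}$ for $b\in\mathbb B$.

(b) We have $\min(1,1/n)\lesssim\bar\Psi(\lambda,n)\lesssim1$. Hence $T^{-1/4}\lesssim\Gamma_T\lesssim1$.

*Proof.* (a) On $\mathbb B$ the polynomial is $O(|D[a+b]|)$, and all norms on quadratic polynomials are equivalent.

(b) The upper bound is immediate. For the lower bound take $D=sI$ with $0\le s\le d_y^{-1/2}$, so that $\mathsf{info}\le s^2$. If $k\ge1$, the slope is at least $s$. If $k=0$, choose a unit $a_0\in V$; the average slope is at least $s$ by Jensen's inequality. Now maximize $s-ns^2$. ∎

**Lemma 3.3 (Estimation kernel).** For every $a$, $n$ and $b^\circ\in\mathbb B$, there is $h=h_{a,b^\circ}:\mathbb B\to V$ such that, for all $D\in\mathcal Q$,
$$\big|\mathbb E_{b\sim\mathbb B}\,h(b)D[a+b]-\Pi_VD(a+b^\circ)\big|\lesssim\Psi(a,n)\|D\|_F,\qquad \mathbb E|h(b)|^2\lesssim n\Psi(a,n).$$

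*Proof.* Define $\mathsf A:\mathcal Q\to L^2(\mathbb B)$ by $\mathsf AD=D[a+\cdot]$, using the uniform probability measure. Fix $v$ in an orthonormal basis of $V$. Let $F\in\mathcal Q$ represent the functional $D\mapsto\langle v,D(a+b^\circ)\rangle$. The minimax theorem gives
$$\min_{h\in\operatorname{range}\mathsf A}\Big\{\|F-\mathsf A^*h\|_F+\frac{\|h\|^2}{4n}\Big\}=\max_{\|D\|_F\le1}\big\{\langle F,D\rangle-n\|\mathsf AD\|^2\big\}\le\Psi(a,n).$$
Use the minimizer as the $v$-coordinate of the kernel. It is the unique solution of a finite-dimensional problem with Borel data, so it is measurable in $(a,b^\circ)$. ∎

### 3.2 Algorithm specification and regret guarantee

Fix $L\ge\ell$ such that the ranges of $G^{[1]},\dots,G^{[L]}$ span $V$. Fix linear steering maps satisfying
$$\sum_{i=1}^{\ell}G^{[i]}S_U^{[i]}=\mathrm{id}_U,\qquad \sum_{i=1}^{L}G^{[i]}S_W^{[i]}=\mathrm{id}_W .$$
The controller combines a small exposed dither with rare, large, hidden probes.

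**Algorithm 1: Covert Probing Controller**

1. **Input:** $T$, $H$ and $\varepsilon\in(0,1]$. Set $\lambda=\varepsilon^2$, $p=\varepsilon^2/2$, $n=\varepsilon^3T$ and $\varrho=2+RR_G$. Set $\Lambda_0=HI$, and $M_t=0$ for $t\le1$.
2. For $L<t\le T$, draw $\omega_t=(\chi_t,\tau_t,\zeta_t,\xi_t)$, with all components independent. Here $\chi_t$ equals $0,1,2$ with probabilities $1-2p,p,p$, while $\tau_t\sim\mathbb K$, $\zeta_t\sim\mathbb B$ and $\xi_t\sim S^{d_u-1}$. Set $\omega_t=0$ for all other $t$. Then repeat steps 3–6 for $t=1,\dots,T$.
3. Observe $y_t$. If $\chi_t=1$, play $u_t=0$. Otherwise play
$$u_t=Y_tM_{t-L}+\mathbf 1_{\chi_t=2}\,\xi_t+\varrho\lambda\sum_{i=1}^{L}S_W^{[i]}\tau_{t+i}+2\varrho\sum_{i=1}^{\ell}\mathbf 1_{\chi_{t+i}=1}S_U^{[i]}\zeta_{t+i}.$$
4. Put $y_t^\circ=y_t-\varrho\lambda\tau_t-2\varrho\mathbf 1_{\chi_t=1}\zeta_t$ and $b_t^\circ=\Pi_Uy_t^\circ/\varrho$. Write $y_t/\varrho=a_t+b_t$ with $a_t\in U^\perp$ and $b_t\in U$. Let $\mathcal E_t$ be the event that $|y_t^\circ|\le\varrho$ and $\chi_s\ne1$ for all $t-L\le s<t$.
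5. Observe $c_t(z_t)$ and set, with $0/0=0$,
$$g_t=\frac{c_t(z_t)}p\left(\frac{2^{k+1}\varrho}{|y_t|^2}\,\mathbf 1_{\{\chi_t=1,\ \mathcal E_t,\ |b_t|\le1\}}\,h_{a_t,b_t^\circ}(b_t),\quad d_u\mathbf 1_{\chi_t=2}\,\xi_t\right).$$
6. Set $\Lambda_t=\Lambda_{t-1}+\Phi_t^\top\Phi_t$. Let $M_{t+1}$ be the projection of $M_t-\sigma^{-1}\Lambda_t^{-1}\Phi_t^\top g_t$ onto $\mathcal M$ in the norm $\|\cdot\|_{\Lambda_t}$.

**Theorem 3.4 (Minimax regret).** Under Assumptions 2.1–2.4, for all $H\ge1$ and all sufficiently large $T$,
$$T\,\Gamma_T^2\ \lesssim\ \mathfrak R_T\ \lesssim\ H\log T\cdot T\,\Gamma_T^2 .$$
Algorithm 1 achieves the upper bound when $\varepsilon$ attains the infimum defining $\Gamma_T$ within a factor of two.

## 4 Regret Exponents: Unrestricted and Structured Weights

### 4.1 Unrestricted weights

We first take the cost class of Sun et al. (2023).

**Theorem 4.1 (Four rates).** Let $\mathcal Q$ be the space of all symmetric matrices. Then:

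| Condition | $\mathfrak R_T$ |
|---|---|
| $U=V$, or $d_y=1$ | $\tilde\Theta(T^{1/2})$ |
| $U\ne V$ and $\dim U=d_y-1=1$ | $\tilde\Theta(T^{2/3})$ |
| $U\ne V$ and $\dim U=d_y-1\ge2$ | $\tilde\Theta(T^{7/9})$ |
| $U\ne V$ and $\dim U\le d_y-2$ | $\Theta(T)$ |

By the Cayley–Hamilton theorem, $U=V$ once $\ell$ reaches the state dimension. A lag independent of $T$ therefore always restores the oblivious rate.

For the damped double integrator in the experiments of Sun et al., the minimax regret is $\Theta(T)$ at lag $0$, $\tilde\Theta(T^{2/3})$ at lag $1$, and $\tilde\Theta(\sqrt T)$ at every larger lag.

### 4.2 Structured weights

**Theorem 4.2 (All exponents).** For every system, lag and weight family, there is a rational $\gamma\in[1/2,1]$ with $\mathfrak R_T=\tilde\Theta(T^\gamma)$. Conversely, every rational in $[1/2,1]$ occurs, already with $\ell=1$ and $C=I$.

**Corollary 4.3 (Diagonal weights).** Let $C=I_m$ and $d_u=1$, and let $\mathcal Q$ be the diagonal matrices. For almost every stable pair $(A,B)$, the exponent $\gamma$ is less than $1$ if $\binom{\ell+2}2\ge m$. Otherwise $\mathfrak R_T=\Theta(T)$.

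## 5 Discussion and conclusion

Against reactive costs, the regret exponent of bandit LQ control depends on the dynamics only through the reachable and hidden subspaces. When these differ, the weight family determines how well the missing slopes can be inferred. The resulting exponents are exactly the rationals between $1/2$ and $1$.

Our system is known, and our perturbations do not react to the controls. The upper bound covers bounded semi-adversarial noise, but the lower bound uses the freedom of fully adversarial noise. It remains open how the formula changes for unknown dynamics or under a prescribed noise law.

## Appendix A. Proof of the Upper Bound

Write $\bar\Psi=\bar\Psi(\lambda,n)$. We show that Algorithm 1 satisfies
$$\mathbb E\,\mathrm{Regret}_T\lesssim H\log T\cdot T(\varepsilon+\bar\Psi)^2. \tag{A.1}$$

Condition on the adversary's seed, so that $\Phi_t$ and $\Lambda_t$ are deterministic. All controls, outputs and vectors $\Phi_tM$ with $M\in\mathcal M$ are $O(1)$. If $n<1$, then $\bar\Psi\gtrsim1$ and (A.1) is trivial. So assume $n\ge1$.

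The deviation $\delta_t=u_t-Y_tM_{t-L}$ satisfies $\mathbb E|\delta_t|\lesssim\varepsilon^2$.

### A.1 Gradient estimator

Let $\nabla_t$ be the projection of $\nabla c_t(z_t)$ onto $V\times\mathbb R^{d_u}$. Let $\mathcal G_t$ be the $\sigma$-field generated by $(\omega_s)_{s\ne t}$. Put
$$\eta_t=\nabla_t-g_t,\qquad \bar\eta_t=\mathbb E[\eta_t\mid\mathcal G_t],\qquad \Sigma=\varepsilon T\bar\Psi .$$
Lemma 3.2(b) gives $\Sigma\gtrsim\varepsilon^{-2}\ge1$.

**Lemma A.1.** For $t>L$, we have $\mathbb E|g_t|^2\lesssim\Sigma$ and $\mathbb E|\bar\eta_t|^2\lesssim\bar\Psi^2+\varepsilon^2$.

*Proof.* By induction, $u_s$, $g_s$ and $M_{s+1}$ depend only on $\omega_1,\dots,\omega_{s+L}$. Thus $M_s$ does not depend on $\omega_t$ for $s\le t-L$. The controls up to time $t$ consequently depend on $\omega_t$ only through its explicit occurrences in step 3. This has two consequences.

First, $(\chi_t,\zeta_t,\xi_t)$ does not affect any control before time $t-\ell$. Hence $c_t$ is determined by $\mathcal G_t$ and $\tau_t$.

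Second, suppose $\chi_s\ne1$ for $t-L\le s<t$. Then all steering inputs for round $t$ are applied, so $y_t^\circ$ does not depend on $\omega_t$. In particular, $\mathcal E_t\in\mathcal G_t$. We also have
$$|y_t^\circ|\le\varrho-1+\sum_i\|G^{[i]}\|_{\rm op}|\delta_{t-i}|+|y_t-y_t^\circ|.$$
Markov's inequality and a union bound give $\mathbb P(\mathcal E_t^c)\lesssim\varepsilon^2$.

Now condition on $(\mathcal G_t,\tau_t)$, and let $(y',u')$ be the value of $z_t$ when $\chi_t=0$. By symmetry of $\xi_t$, the second block of $g_t$ has mean $2R_tu'$ and second moment $O(1/p)$.

On $\mathcal E_t$ we have $y'=\varrho(a_t+b_t^\circ)$. Given $\chi_t=1$, the point $b_t=b_t^\circ+2\zeta_t$ lies in $\mathbb B$ with probability $2^{-k}$, and is then uniform there. Since $u_t=0$ in this case, $c_t(z_t)/|y_t|^2=Q_t[a_t+b_t]$. By Lemma 3.3, the first block of $g_t$ has mean $2\Pi_VQ_ty'+O(\Psi(a_t,n))$ and second moment $O(n\Psi(a_t,n)/p)$.

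Since $z_t=(y',u')$ with probability at least $1-2p$, the conditional mean of $\eta_t$ on $\mathcal E_t$ is $O(\Psi(a_t,n)+p)$. Finally, on $\mathcal E_t$,
$$a_t=\Pi_{U^\perp}y_t^\circ/\varrho+\lambda\tau_t,$$
and the first term has norm at most $1$. Averaging over $\tau_t$ gives
$$|\bar\eta_t|\lesssim\bar\Psi+p+\mathbf 1_{\mathcal E_t^c},\qquad \mathbb E|g_t|^2\lesssim(1+n\bar\Psi)/p\lesssim\Sigma .\qquad∎$$

For $t\le L$ we have $g_t=0$ and $|\eta_t|\lesssim1$.

### A.2 Regret analysis

**The update.** Put $\varphi_t=\|\Phi_t\Lambda_t^{-1/2}\|_F$. Since $\|\Phi_t\|_{\rm op}^2\lesssim H$,
$$\sum_t\varphi_t^2\le\log\frac{\det\Lambda_T}{\det\Lambda_0}\lesssim H\log T .$$
Projection is nonexpansive. Expanding $\|M_{t+1}-M\|_{\Lambda_t}^2$ and telescoping therefore gives, for every $M\in\mathcal M$,
$$\sum_t\langle g_t,\Phi_t(M_t-M)\rangle\le\frac\sigma2\sum_t|\Phi_t(M_t-M)|^2+\frac1{2\sigma}\sum_t\varphi_t^2|g_t|^2+O(H). \tag{A.2}$$

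Nonexpansiveness also gives $\|M_{s+1}-M_s\|_{\Lambda_s}\le\varphi_s|g_s|/\sigma$. For $s\ge\max(1,t-L)$ we have $\Lambda_t\preceq O(1)\Lambda_s$, so $|\Phi_t(M_{s+1}-M_s)|\lesssim\varphi_t\varphi_s|g_s|$. By Cauchy–Schwarz, for each $j\ge0$,
$$\sum_{t\le T-j}\big(\mathbb E|\Phi_t(M_{t+j}-M_{t-L})|^2\big)^{1/2}\lesssim(1+j)\sqrt\Sigma\,H\log T. \tag{A.3}$$

**Memory.** The output block of $z_t-z_t^{M_t}$ is $\sum_iG^{[i]}\big(\delta_{t-i}+Y_{t-i}(M_{t-i-L}-M_t)\big)$. Its control block is $\delta_t+Y_t(M_{t-L}-M_t)$. Using $|Y_sM|\le|\Phi_sM|$, the geometric decay of $G^{[i]}$, and (A.3),
$$\sum_t\mathbb E|z_t-z_t^{M_t}|\lesssim\varepsilon^2T+\sqrt\Sigma\,H\log T. \tag{A.4}$$
Put $\mathsf a_t=\Phi_t(M_t-M)$. Strong convexity at $z_t^{M_t}$ and boundedness give
$$c_t(z_t)-c_t(z_t^M)\le\langle\nabla_t,\mathsf a_t\rangle-\sigma|\mathsf a_t|^2+O(|z_t-z_t^{M_t}|). \tag{A.5}$$

**Removing the comparator.** Define auxiliary iterates by $M'_t=0$ for $t\le1$ and the update of step 6, with $g_t$ replaced by
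$$g'_t=\eta_t+\sigma\mathsf b_t,\qquad \mathsf b_t=\Phi_t(M'_t-M_t).$$
Since $\mathbb E|g'_t|^2\lesssim\Sigma$, these iterates also satisfy (A.2) and (A.3). We have the identity
$$\langle\nabla_t,\mathsf a_t\rangle=\langle g_t,\mathsf a_t\rangle+\langle g'_t,\mathsf a_t+\mathsf b_t\rangle-\sigma\langle\mathsf b_t,\mathsf a_t+\mathsf b_t\rangle-\langle\eta_t,\mathsf b_t\rangle .$$
Insert it into (A.5), sum over $t$, and apply (A.2) to the first two terms. The quadratic terms combine to
$$\tfrac\sigma2|\mathsf a_t|^2+\tfrac\sigma2|\mathsf a_t+\mathsf b_t|^2-\sigma\langle\mathsf b_t,\mathsf a_t+\mathsf b_t\rangle-\sigma|\mathsf a_t|^2=-\tfrac\sigma2|\mathsf b_t|^2 .$$
The resulting bound holds on every sample path and no longer involves $M$. With (A.4), it gives
$$\mathbb E\,\mathrm{Regret}_T\le O(\Sigma H\log T+\varepsilon^2T)-\sum_t\mathbb E\big[\langle\eta_t,\mathsf b_t\rangle+\tfrac\sigma2|\mathsf b_t|^2\big].$$

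The vector $\mathsf b_t^\circ=\Phi_t(M'_{t-L}-M_{t-L})$ is $\mathcal G_t$-measurable. Hence
$$\mathbb E\langle\eta_t,\mathsf b_t\rangle=\mathbb E\langle\bar\eta_t,\mathsf b_t\rangle+\mathbb E\langle\eta_t-\bar\eta_t,\mathsf b_t-\mathsf b_t^\circ\rangle .$$
By Cauchy–Schwarz and (A.3), the last terms sum to $O(\Sigma H\log T)$. Also,
$$-\langle\bar\eta_t,\mathsf b_t\rangle-\tfrac\sigma2|\mathsf b_t|^2\le|\bar\eta_t|^2/(2\sigma).$$
Lemma A.1 now gives (A.1). ∎

## Appendix B. Proof of the Lower Bound

Put $\bar q=(\sigma+\beta)/2$ and $\kappa=(\beta-\sigma)/6$. Let $N_t$ be independent variables with density $\kappa^{-1}\cos^2(\pi x/2\kappa)$ on $[-\kappa,\kappa]$.

Each construction consists of two adversaries, indexed by $\theta=\pm1$. Let $\mathcal H_{t-1}$ contain the controller's coins and all of the adversary's draws before round $t$. A controller with finite expected regret has square-integrable $z_t$, which we assume throughout.

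### B.1 A testing lemma

**Lemma B.1.** Suppose two transcript laws $P_\pm$ are generated by the same rules, except that round $t$ contains an entry $N_t+\theta s_t$. Suppose $s_t$ is a function of the preceding transcript and $N_t$ is independent of it. Then
$$\mathrm{TV}(P_+,P_-)^2\lesssim\max_\theta\mathbb E_\theta\sum_ts_t^2 .$$

*Proof.* Let $p_\pm$ be the conditional densities of the exceptional entry. Let $\bar P$ be the law that draws this entry from $\bar p=(p_++p_-)/2$ in every round. The square root of the density of $N_t$ is Lipschitz with compact support, so
$$\mathrm{KL}(p_\theta\|\bar p)\le\int\frac{(p_+-p_-)^2}{2(p_++p_-)}\le\int(\sqrt{p_+}-\sqrt{p_-})^2\lesssim s_t^2 .$$
Apply the chain rule to $\mathrm{KL}(P_\theta\|\bar P)$, followed by Pinsker's inequality and the triangle inequality. ∎

In both applications, the transcript consists of the controller's coins, the adversary's draws other than $N_t$, and the exceptional entries. It determines everything the controller sees and does.

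### B.2 The reactive adversary

**Proposition B.2.** There is a constant $K\ge1$ such that, if
$$KT^{-1/4}\le\varepsilon\le1/K\qquad\text{and}\qquad\bar\Psi(\varepsilon^2,\varepsilon^3T)>\varepsilon,$$
then $\mathfrak R_T\ge\varepsilon^2T/K^2$.

*Proof.* Implicit constants in this proof are independent of $K$, which we take sufficiently large. Put $\lambda=\varepsilon^2$ and $n=\varepsilon^3T$.

**Step 1: a steep but nearly invisible change of weights.** Choose $a_0$ with $|a_0|\le1$, and a measurable family $D_a\in\mathcal Q$ with $\|D_a\|_F\le1$, such that
$$\mathbb E\big[\mathsf{slope}_a(D_a)-n\,\mathsf{info}_a(D_a)\big]\ge\varepsilon,\qquad a\sim\mathcal C:=a_0+\lambda\mathbb K .$$
Such a family can be selected from a countable dense set of matrices. Multiply it by $\varepsilon/\mathbb E\,\mathsf{slope}_a(D_a)\le1$. After this rescaling,
$$\mathbb E\,\mathsf{slope}_a(D_a)=\varepsilon,\qquad \mathbb E\,\mathsf{info}_a(D_a)\le\frac1{\varepsilon^2T}\le\frac{\varepsilon^2}{K^4}. \tag{B.1}$$

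Let $\mathbb S=\{b\in U:1/2\le|b|\le1\}$, with $\mathbb S=\{0\}$ if $k=0$. Let $y=a+b$ with independent $a\sim\mathcal C$ and $b\sim\mathbb S$. Put $\tilde D_y=D_a-D_a[y]I\in\mathcal Q$.

Lemma 3.2(a) gives $|D_a[y]|\lesssim\sqrt{\mathsf{info}_a(D_a)}$ when $k\ge1$, and this is immediate when $k=0$. Equivalence of norms on affine maps gives $\mathbb E_b|\Pi_VD_ay|\asymp\mathsf{slope}_a(D_a)$. By (B.1), $\mathbb E|\Pi_V\tilde D_yy|\asymp\varepsilon$.

Hence some unit $v\in V$ has $\mathbb E|\langle v,\tilde D_yy\rangle|\gtrsim\varepsilon$. Define
$$\Delta_y=\operatorname{sgn}\langle v,\tilde D_yy\rangle\,\tilde D_y,\qquad \mu=\mathbb E[\Delta_yy].$$
Then $\|\Delta_y\|_{\rm op}\le2$ and, using Lemma 3.2(a) once more,
$$|\Pi_V\mu|\asymp\varepsilon,\qquad|\Pi_U\mu|\lesssim\varepsilon/K^2. \tag{B.2}$$

We also need the bound
$$\mathbb E_{b\sim\mathbb S}\big(D[a+b+\zeta]-D[a+b]\big)^2\lesssim|\zeta|^2\,\mathsf{info}_a(D)\qquad(\zeta\in U). \tag{B.3}$$
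This is trivial for $k=0$. Otherwise, Lemma 3.2(a) shows that the function $b\mapsto D[a+b]$ and its gradient are $O(\sqrt{\mathsf{info}_a(D)})$ on $\{|b|\ge1/4\}$. This proves (B.3) for $|\zeta|\le1/4$. For larger $\zeta$, it remains only to bound the contribution of $D[a+b+\zeta]^2$ on the event $b+\zeta\in\mathbb B$. There the density of $b+\zeta$ is at most twice the uniform density, so the contribution is at most $2\,\mathsf{info}_a(D)$.

**Step 2: the adversaries.** By (B.2), there are $j\le L$ and a unit vector $u^0$ with $\langle\mu,G^{[j]}u^0\rangle\gtrsim\varepsilon$. Let $M^0$ be the policy that plays $u^0$ times the first coordinate of $y_t^{\rm nat}$, and let $f_t^0$ be its forced response. Put $r_0=1/(2+2\sqrt r)$ and
$$\iota_t=\operatorname{sgn}\langle\mu,f_t^0\rangle,\qquad \hat f_t=\frac{\Pi_Wf_t}{|\Pi_Wf_t|},\qquad J_t=\mathbf 1\{|\Pi_Wf_t|\le r_0\lambda\},$$
with $\hat f_t=0$ if $\Pi_Wf_t=0$. Since $\Pi_WG^{[i]}=0$ for $i\le\ell$, the adversary knows $\Pi_Wf_t$ in time to choose $c_t$.

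Always set $R_t=\bar qI$. An independent fair coin selects the type of each round.

- **Penalty round.** Draw $y_t^{\rm nat}\sim S^{d_y-1}$ and set $Q_t=(\bar q+\kappa\langle y_t^{\rm nat},\hat f_t\rangle)I$.
- **Signal round.** Draw $\tau_t\sim\mathbb K$, $b_t\sim\mathbb S$ and a fair sign. Set
$$y_t^{\rm nat}=\pm r_0(a_0+2\lambda\tau_t+b_t),\qquad a_t=a_0+2\lambda\tau_t+\Pi_Wf_t/r_0 .$$
Call the round *active* if the sign is positive, $J_t=1$ and $a_t\in\mathcal C$. Set $Q_t=(\bar q+N_t)I$, and add $\kappa\theta\iota_t\Delta_{a_t+b_t}$ if the round is active.

Both adversaries satisfy Assumptions 2.2–2.4. Given $\mathcal H_{t-1}$ with $J_t=1$, the round is active with probability $2^{-r-2}$. In that case $(a_t,b_t)$ is uniform on $\mathcal C\times\mathbb S$, and $y_t^{\rm nat}=r_0(a_t+b_t)+O(\lambda)$. Therefore
$$2\,\mathbb E[Q_ty_t^{\rm nat}\mid\mathcal H_{t-1}]=\kappa_1\hat f_t+\kappa_2\theta\iota_tJ_t\,\mu+O(\varepsilon^2), \tag{B.4}$$
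where $\kappa_1=\kappa/d_y$ and $\kappa_2=2^{-r-1}\kappa r_0$.

**Step 3: low regret limits information.** Suppose a controller has expected regret at most $\varepsilon^2T/K^2$ against both adversaries. Its excess cost $X$ over the zero policy satisfies
$$\mathrm{Regret}_T\ge X\ge\sum_t\big(2\langle Q_ty_t^{\rm nat},f_t\rangle+\sigma|f_t|^2\big).$$
By (B.2) and (B.4), the conditional mean of the $t$-th summand is at least
$$(\kappa_1-O(\varepsilon))|\Pi_Wf_t|-O(\varepsilon/K)|f_t|+\sigma|f_t|^2 .$$
Consequently,
$$\mathbb E_\theta X\ge-O(\varepsilon^2T/K^2),\qquad \mathbb E_\theta\sum_t\big(|\Pi_Wf_t|+|f_t|^2\big)\lesssim\varepsilon^2T/K^2. \tag{B.5}$$

Apply Lemma B.1 with $s_t=\kappa\iota_t\Delta_{a_t+b_t}[y_t]$ in active rounds and $s_t=0$ otherwise. In an active round, $y_t/r_0=a_t+b_t+\Pi_Uf_t/r_0$. Thus (B.3) and (B.1) give
$$\mathbb E[s_t^2\mid\mathcal H_{t-1}]\lesssim|f_t|^2/(\varepsilon^2T).$$
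By (B.5), $\mathrm{TV}(P_+,P_-)\lesssim1/K$.

**Step 4: a comparator gains.** The total cost of the policy $sM^0$ exceeds that of the zero policy by $s\,\Xi+O(s^2T)$, where
$$\Xi=2\sum_t\langle Q_ty_t^{\rm nat},f_t^0\rangle .$$
By (B.4), $\Xi=S+\theta Z+\mathrm{Err}$, with
$$S=\kappa_1\sum_t\langle\hat f_t,f_t^0\rangle,\qquad Z=\kappa_2\sum_tJ_t|\langle\mu,f_t^0\rangle| .$$
The error is a martingale with bounded increments plus $O(\varepsilon^2T)$. Hence $\mathbb E_\theta|\mathrm{Err}|\lesssim\sqrt T+\varepsilon^2T\lesssim\varepsilon T/K$.

Both $S$ and $Z$ are functions of the transcript, and $0\le Z\lesssim\varepsilon T$. The vectors $y_t^{\rm nat}$ are independent and symmetric. Conditioning on $y_{t-j}^{\rm nat}$ and applying Jensen's inequality gives $\mathbb E|\langle\mu,f_t^0\rangle|\gtrsim\varepsilon$ for $t>L$.

By (B.5) and Markov's inequality, $\sum_t\mathbb P_\theta(J_t=0)\lesssim T/K^2$. Since $T\ge K^8$, it follows that $\mathbb E_\theta Z\gtrsim\varepsilon T$. Therefore
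$$\mathbb E_+|S+Z|+\mathbb E_-|S-Z|\ \ge\ \mathbb E_+[Z\mathbf 1_{S\ge0}]+\mathbb E_-[Z\mathbf 1_{S<0}]\ \ge\ \mathbb E_+Z-O(\varepsilon T/K).$$
So $\mathbb E_\theta|\Xi|\gtrsim\varepsilon T$ for some $\theta$.

Compare with the policy $sM^0$ for $s=-c\varepsilon\operatorname{sgn}\Xi$, where $c\le R$ is a small positive constant. This gives
$$\mathbb E_\theta\mathrm{Regret}_T\ge\mathbb E_\theta X+c\varepsilon\,\mathbb E_\theta|\Xi|-O(c^2\varepsilon^2T)\gtrsim\varepsilon^2T .$$
For large $K$ this contradicts the supposition in Step 3. ∎

### B.3 The square-root floor

**Proposition B.3.** For every system, lag and weight family, $\mathfrak R_T\gtrsim\sqrt T$ for large $T$.

*Proof.* Draw $y_t^{\rm nat}\sim S^{d_y-1}$ independently, and let $j$ be the least index with $G^{[j]}\ne0$. Let $M^*$ play $u_t^*=\rho\,G^{[j]\top}y_t^{\rm nat}$, with forced response $f_t^*$ and trajectory $z_t^*=(y_t^*,u_t^*)$. Put $o_t=-d_y\bar q(f_t^*+\rho y_{t-j}^{\rm nat})$. Fix $\rho>0$ small enough that $|f_t^*|\le1/2$, $|o_t|\le\kappa$ and $2M^*\in\mathcal M$.

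Let $\varepsilon=\delta T^{-1/4}$, where $\delta>0$ is a small constant on which implicit constants do not depend. Use the oblivious costs $c_t(z)=c_t^0(z)+N_t|z|^2+\theta\varepsilon\Delta_t(z)$, where
$$c_t^0(y,u)=\bar q|(y,u)|^2+\langle y_t^{\rm nat},o_t\rangle|y|^2,\qquad \Delta_t(y,u)=|y_t^*|^2|u|^2-|u_t^*|^2|y|^2 .$$
They are admissible for large $T$.

The conditional mean of $\nabla_yc_t^0(z_t^*)$ given $\mathcal H_{t-1}$ is $-2\bar q\rho y_{t-j}^{\rm nat}$. Moreover, $y_{t-j}^{\rm nat}$ is centered and independent of $u_{t-i}-u_{t-i}^*$ for $i>j$. For any causal controller, the first-order terms therefore telescope:
$$\mathbb E\sum_t\langle\nabla c_t^0(z_t^*),z_t-z_t^*\rangle=2\bar q\sum_{t>T-j}\mathbb E\langle u_t^*,u_t-u_t^*\rangle. \tag{B.6}$$

Along the trajectory of $(1+s)M^*$,
$$\Delta_t=2s|u_t^*|^2\langle y_t^*,y_t^{\rm nat}\rangle+O(s^2),\qquad \langle y_t^*,y_t^{\rm nat}\rangle\ge1/2 .$$
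Take $s$ to be a small constant multiple of $-\theta\varepsilon$. By (B.6), this comparator improves on $M^*$ by at least $c_1\varepsilon^2T-O(1)$ in expectation, for a constant $c_1>0$.

For the controller's trajectory, put
$$\mathcal D=\sum_t|z_t-z_t^*|^2,\qquad \mathcal L=\sum_t\langle\nabla\Delta_t(z_t^*),z_t-z_t^*\rangle .$$
Then $\mathcal L^2\lesssim T\mathcal D$. Using (B.6) and $\Delta_t(z_t^*)=0$, for large $T$ we obtain
$$\mathbb E_\theta\mathrm{Regret}_T\ge c_1\varepsilon^2T+\tfrac\sigma4\mathbb E_\theta\mathcal D+\theta\varepsilon\,\mathbb E_\theta\mathcal L-O(1). \tag{B.7}$$

Suppose both expected regrets are at most $c_1\varepsilon^2T/2$. Then (B.7) gives $\mathbb E_\theta\mathcal D\lesssim\varepsilon^2T$. Since $|z_t^*|\ge1/2$, we have $|\Delta_t(z)|/|z|^2\lesssim|z-z_t^*|$. Lemma B.1, with $s_t=\varepsilon\Delta_t(z_t)/|z_t|^2$, gives $\mathrm{TV}(P_+,P_-)\lesssim\delta^2$. By Cauchy–Schwarz,
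$$|\mathbb E_+\mathcal L-\mathbb E_-\mathcal L|\le\big(\mathbb E_+\mathcal L^2+\mathbb E_-\mathcal L^2\big)^{1/2}(2\,\mathrm{TV})^{1/2}\lesssim\delta\varepsilon T .$$
Averaging (B.7) over $\theta$ gives regret at least $(c_1-O(\delta))\varepsilon^2T-O(1)$. This is a contradiction for small $\delta$ and large $T$. ∎

**Proof of the lower bound in Theorem 3.4.** Let $\varepsilon=c\,\Gamma_T$, with a constant $c\le1/3$ small enough that $\varepsilon\le1/K$. Then $\bar\Psi(\varepsilon^2,\varepsilon^3T)\ge\Gamma_T-\varepsilon>\varepsilon$. If $\varepsilon\ge KT^{-1/4}$, apply Proposition B.2. Otherwise $T\Gamma_T^2\lesssim\sqrt T$, and Proposition B.3 applies. ∎

## Appendix C. Computation of the Exponents

### C.1 A closed form for the information

Let $\hat a=a/|a|$, with $\hat0=0$. For $\|D\|_F\le1$, put
$$D_1=|\hat a^\top D\hat a|,\qquad D_2=|\Pi_UD\hat a|,\qquad D_3=\|\Pi_UD\Pi_U\|_F,$$
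$$\mathcal J_a(D)=|a|^{\min(k,4)}D_1^2+|a|^{\min(k,2)}D_2^2+D_3^2 .$$
Define $\Psi^{\mathcal J}$ as $\Psi$ was defined, with $\mathcal J$ in place of $\mathsf{info}$.

**Lemma C.1.** For $n\le T$,
$$\Psi(a,n)\lesssim\Psi^{\mathcal J}(a,n)\lesssim\log T\,\big(\Psi(a,n)+1/T\big).$$

*Proof.* If $k=0$, then $\mathcal J=\mathsf{info}$. Let $k\ge1$, $s_0=|a|/(1+\sqrt r)$, and $s\in[s_0,1]$ with $s>0$. Rescaling and equivalence of norms give
$$s^{-4}\int_{|b|\le s}\big((a+b)^\top D(a+b)\big)^2db\ \asymp\ s^{k-4}|a|^4D_1^2+s^{k-2}|a|^2D_2^2+s^kD_3^2 .$$
Since $|a+b|\lesssim s$ on this ball, the left side is $O(\mathsf{info}_a(D))$. Taking $s=1$, and also $s=s_0$ if $a\neq0$, gives $\mathcal J\lesssim\mathsf{info}$.

Conversely, the right side is $O(\mathcal J)$ throughout this range of $s$. We have $|a+b|\gtrsim s$ on the shell $s/2\le|b|\le s$, and on the whole ball when $s\le2s_0$. Decompose $\mathbb B$ into dyadic shells, stopping once the radius is at most $\max(2s_0,T^{-2})$. A ball of radius at most $T^{-2}$ contributes at most $T^{-2}$. Hence
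$$\mathsf{info}\le O(\log T)\,\mathcal J+T^{-2}.$$
Finally, replacing $D$ by $D/t$ shows that $\Psi^{\mathcal J}(a,tn)\ge\Psi^{\mathcal J}(a,n)/t$ for $t\ge1$. The two comparisons now give the lemma. ∎

### C.2 Proof of Theorem 4.1

**First row.** If $U=V$, Lemma 3.2(a) gives $\mathsf{slope}\lesssim\sqrt{\mathsf{info}}$. The same is immediate if $d_y=1$ and $U=\{0\}$. Thus $\Psi\lesssim1/n$, and $\Gamma_T\asymp T^{-1/4}$. This argument works for every $\mathcal Q$.

**Last row.** Choose orthogonal unit vectors $v\in W$ and $a_0\in U^\perp$. For $a\ne0$, put $v'=v-\langle v,\hat a\rangle\hat a$ and $D=(\hat av'^\top+v'\hat a^\top)/2$. This form vanishes on $a+U$, so for every $n$,
$$\Psi(a,n)\ge\langle v,Da\rangle=\frac{|a|^2-\langle v,a\rangle^2}{2|a|}.$$
The right side extends continuously to $a=0$, is nonnegative, and is positive at $a_0$. Its average over $a_0+\lambda\mathbb K$ is therefore bounded away from zero for $\lambda\in[0,1]$. Hence $\Gamma_T\asymp1$. Zero control gives the matching bound $O(T)$.

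**Middle rows.** Here $V=\mathbb R^{d_y}$ and $a=\alpha v$, where $v$ is a unit normal to $U$. For $\alpha\ne0$,
$$\mathsf{slope}_a(D)\asymp|\alpha|D_1+D_2+D_3 .$$
The three blocks of $D$ can be chosen separately, and $\max_{0\le x\le1}(sx-tx^2)\asymp\min(s,s^2/t)$. The block $D_2$ dominates, which gives
$$\Psi^{\mathcal J}(\alpha v,n)\asymp\min\Big\{1,\ \frac1{n|\alpha|^{\min(k,2)}}\Big\}.$$
The average of the right side over an interval of length $2\lambda$ is largest when the interval is centered at zero. Up to a logarithm, it is $\min\{1,1/(n\lambda)\}$ for $k=1$ and $\min\{1,1/(\lambda\sqrt n)\}$ for $k\ge2$.

By Lemma C.1, $\Gamma_T$ is therefore determined, up to logarithms, by minimizing
$$\varepsilon+\varepsilon^{-5}T^{-1}\quad(k=1),\qquad\qquad\varepsilon+\varepsilon^{-7/2}T^{-1/2}\quad(k\ge2).$$
The minima have orders $T^{-1/6}$ and $T^{-1/9}$. Theorem 3.4 gives the exponents $2/3$ and $7/9$. ∎

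### C.3 Proof of Theorem 4.2

**Rationality.** We use three standard facts (Bochnak et al., 1998).

1. Suprema and infima of bounded semialgebraic functions over semialgebraic families of sets are semialgebraic.
2. The members of a semialgebraic family of subsets of $\mathbb R$ have a uniformly bounded number of connected components.
3. An eventually positive semialgebraic function of $T$ is asymptotic to $cT^{\nu}$, with $c>0$ and $\nu\in\mathbb Q$.

Let $F(x,\vartheta)\ge0$ be bounded and semialgebraic, with $x\in[-1,1]$. Define
$$(\mathsf SF)(\vartheta)=\sup_{\text{intervals }J\subseteq[-1,1]}\ \tfrac12|J|\inf_{x\in J}F(x,\vartheta).$$
This function is semialgebraic by fact 1. By fact 2, the set $\{x:F(x,\vartheta)>s\}$ has length $O(\mathsf SF/s)$. Integrating over $s$ gives
$$\mathsf SF\le\mathbb E_{x\sim[-1,1]}F\le1/T+O(\log T)\,\mathsf SF .$$

Apply this successively to the $r$ coordinates of $\tau$ in the semialgebraic function $F=\Psi^{\mathcal J}(a_0+\varepsilon^2\tau,\varepsilon^3T)$. By fact 1,
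$$\tilde\Gamma_T=\inf_{0<\varepsilon\le1}\Big\{\varepsilon+\sup_{a_0}\mathsf S^rF\Big\}$$
is semialgebraic in the real variable $T$. By Lemma C.1, it agrees with $\Gamma_T$ up to polylogarithmic factors and an additive $\tilde O(1/T)$. The additive term is negligible because $\Gamma_T\gtrsim T^{-1/4}$.

Fact 3 now gives $\Gamma_T=\tilde\Theta(T^{-\nu})$ with rational $\nu\in[0,1/4]$. Thus $\gamma=1-2\nu$ is rational.

**Realization.** Theorem 4.1 supplies the endpoints. Write any other rational in the range as $q/(q+j)$, with integers $1\le j<q$.

Use coordinates $y=(\alpha_0,\alpha_1,w,b)\in\mathbb R^3\times\mathbb R^q$ and controls $u\in\mathbb R^q$. Let
$$C=I,\qquad Ay=(0,0,b_1,0),\qquad Bu=(0,0,0,u).$$
At lag $1$, the space $U$ is spanned by the $b$-coordinates and $W$ by the $w$-coordinate. With the convention $\vartheta_q=0$, let $\mathcal Q$ consist of the forms
$$y^\top Dy=\vartheta_*|y|^2+\vartheta'\alpha_0^2+\vartheta_j\alpha_0w+\sum_{i=1}^q\rho_ib_i,\qquad \rho_i=\alpha_1\vartheta_{i-1}-\alpha_0\vartheta_i .$$
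The parameters $\vartheta_*,\vartheta',\vartheta_0,\dots,\vartheta_{q-1}$ are free, and they are $O(1)$ when $\|D\|_F\le1$. Lemma 3.2(a) gives $|\vartheta_*|+\|\rho\|_1\lesssim\sqrt{\mathsf{info}_a(D)}$. Also,
$$\mathsf{slope}_a(D)\lesssim|\vartheta_*|+\|\rho\|_1+|\alpha_0\vartheta_j| .$$

We bound the last term in two cases.

- If $|\alpha_1|\ge|\alpha_0|$, downward induction from $\vartheta_q=0$ gives $|\alpha_0\vartheta_j|\le|\alpha_1\vartheta_j|\le\|\rho\|_1$.
- Otherwise put $s=\alpha_1/\alpha_0$ and $X_i=\alpha_0\vartheta_i$. Then $X_i=sX_{i-1}-\rho_i$, so $|X_i-s^iX_0|\le\|\rho\|_1$. Since $X_q=0$, we have $|s^qX_0|\le\|\rho\|_1$. Hence $|X_j|\le\|\rho\|_1+|X_0|^{1-j/q}\|\rho\|_1^{j/q}$.

Since $\mathsf{info}\le1$, both cases give $\mathsf{slope}\lesssim\mathsf{info}^{j/(2q)}$. Therefore $\bar\Psi(\lambda,n)\lesssim n^{-j/(2q-j)}$.

For the reverse bound, take $a_0=(1/2,s/2,0,0)$ with $0<s\le1$. At $a=(1/2,s/2,w,0)$ with $|w|\le1$, choose
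$$\vartheta_i=cs^i\ \ (i<q),\qquad \vartheta'=-2w\vartheta_j,\qquad \vartheta_*=0,$$
where the constant $c>0$ is small enough that $\|D\|_F\le1$. On $a+U$ the form equals $cs^qb_q/2$. Thus $\mathsf{info}\lesssim s^{2q}$, while $\mathsf{slope}\gtrsim s^j$.

Taking $s$ to be a small multiple of $n^{-1/(2q-j)}$ shows that $\bar\Psi(\lambda,n)\asymp n^{-j/(2q-j)}$ for $n\ge1$, uniformly in $\lambda$. It follows that $\Gamma_T\asymp T^{-j/(2q+2j)}$, so $\gamma=q/(q+j)$. ∎

### C.4 Proof of Corollary 4.3

Almost every pair is controllable, so $V=\mathbb R^m$ and $W=U^\perp$. If $\ell\ge m$, then $U=V$ and $\gamma=1/2$. Let $\ell<m$, and let $E_1,\dots,E_m\in\mathbb R^{\ell+1}$ be the rows of
$$E=[\,a,\ B,\ AB,\ \dots,\ A^{\ell-1}B\,].$$
The restriction of a diagonal form $D$ to $a+U$ has coefficient matrix $\sum_iD_{ii}E_iE_i^\top$.

**Case $m>\binom{\ell+2}2$.** For every $a$, some diagonal $D$ with $\|D\|_F=1$ vanishes on $a+U$. Write $m^{-1/2}(1,\dots,1)=a_0+b_0$ with $a_0\in U^\perp$ and $b_0\in U$. Then
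$$\Psi(a,n)\ge\min_i|(a+b_0)_i| .$$
The right side is continuous and is positive at $a_0$. As in the last row of Theorem 4.1, the regret is $\Theta(T)$.

**Case $m\le\binom{\ell+2}2$.** Rank-one matrices span the symmetric matrices, so the $E_iE_i^\top$ are linearly independent for generic $E$. Every $E$ of full column rank arises from some $(a,A,B)$. The Gram determinant $P$ of the $E_iE_i^\top$ is therefore a nonzero polynomial in $(a,A,B)$.

Independence is unchanged when a vector of $U$ is added to $a$. So for almost every $(A,B)$, the polynomial $P$ is nonzero as a function of $a\in U^\perp$. Lemma 3.2(a) gives $\mathsf{info}_a(D)\gtrsim P(a)\|D\|_F^2$. Hence, for $0<\nu\le1$,
$$\Psi(a,n)\lesssim\min\{1,1/(nP(a))\}\le(nP(a))^{-\nu}.$$
A sufficiently small negative power of a nonzero polynomial is locally integrable. For such $\nu$, we get $\bar\Psi(\lambda,n)\lesssim\lambda^{-r}n^{-\nu}$. Taking $\varepsilon=T^{-c}$ with $c>0$ small gives $\Gamma_T\lesssim T^{-c}$, and so $\gamma<1$. ∎
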